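# On the Statistical Query Complexity of Independent Component Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many methods for independent component analysis use the data only through averages of test functions. We determine how accurate these averages must be. Suppose that $d$ sources share a law with finite moments and an absolutely continuous part, and let $k$ be the order of its first non-Gaussian moment. With polynomially many statistical queries, an effective sample size of $d^{\lfloor k/2\rfloor+1}$ is necessary and sufficient for finding a component, up to logarithmic factors. We also prove superpolynomial lower bounds when the number of Gaussian moments grows with $d$. An example shows that, unlike in the problem with one non-Gaussian direction, moment matching alone does not imply such bounds.

## 1 Introduction

Independent component analysis (ICA) seeks to recover independent sources from observed linear mixtures. After whitening, the model is $X=As$, where $A$ is an unknown orthogonal $d\times d$ matrix and $s$ has independent coordinates. When the sources are non-Gaussian, the columns of $A$ are identifiable up to order and sign (Comon, 1994).

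Most practical methods, including fastICA (Hyvärinen, 1999), repeatedly average a function of the data and use the result to choose the next function. The statistical query (SQ) model of Kearns (1998) and Feldman et al. (2017) describes procedures of this kind whose success depends only on the accuracy of each average. It measures this accuracy by an effective sample size $n$. The functions are arbitrary, so a lower bound in this model applies to every choice of contrast function and optimisation scheme.

Polynomial-time algorithms for sources with non-zero kurtosis go back to Frieze et al. (1996). For such sources, Auddy and Yuan (2023) show that about $d$ samples suffice statistically and about $d^2$ suffice in polynomial time, with a corresponding lower bound for low-degree polynomials. If the first non-Gaussian moment has order $k$, the algorithm of Goyal et al. (2014) uses $d^{O(k^2)}$ samples.

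The known SQ lower bounds concern data which are Gaussian in almost all directions. Diakonikolas et al. (2017) treat one hidden direction. Diakonikolas et al. (2023) allow a hidden subspace of dimension $d^\lambda$, but their exponent is proportional to $1-\lambda$ and gives nothing when all sources are non-Gaussian. To our knowledge, the SQ complexity of this standard case was open, even for the uniform distribution on a rotated cube.

There are two obstacles to the usual approach, which compares the data with a Gaussian. The $\chi^2$-divergence between the two distributions is exponential in $d$, or infinite. Moreover, a Gaussian can be easy to rule out: the variance of $\|X\|^2$ reveals the kurtosis of the sources, although it says nothing about $A$.

In this article we settle the problem for identically distributed sources with finite moments and a non-singular law. Put $k_*=\lfloor k/2\rfloor+1$.

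- A polynomial-time SQ algorithm finds a column of $A$ with $n=O(d^{k_*}\log^3d)$ (Theorem 3.2).
- If $n\le c\,d^{k_*}/\log^8(qd)$, no algorithm with $q$ queries does substantially better than guessing. This holds for $q$ up to $\exp(d^{1/100})/d$ (Theorem 4.5).
- If the source law depends on $d$, has a suitably bounded density and matches $K$ Gaussian moments, then $n\ge d^{\Omega(K)}$ is necessary (Theorem 4.6).

For the lower bounds we replace the data distribution by a symmetrised surrogate, and expand each query in spherical harmonics. Expanding queries and bounding their high moments follows Dudeja and Hsu (2021) and Diakonikolas et al. (2023). Joshi et al. (2025) use spherical harmonics conditionally on the norm for single-index models. Our main work is to control the conditional harmonics of a product measure, in every degree.

Section 2 defines the model, and Section 3 gives the algorithm. The lower bounds are proved in Section 4. Section 5 discusses three examples, and Section 6 lists remaining questions.

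## 2 Sources and Statistical Queries

Let $s_1,\dots,s_d$ be independent with common law $\mu$, and let $X=As$, where $A$ is orthogonal with columns $a_1,\dots,a_d$. The law $\mu$ is known. The aim is to find a unit vector $v$ for which
$$\operatorname{corr}(v):=\max_j|\langle v,a_j\rangle|$$
is large. A random guess achieves order $\sqrt{\log d/d}$.

A *query* is a Borel function $f\colon\mathbb R^d\to[0,1]$. Writing $\bar f=\mathsf Ef(X)$, the oracle $\mathrm{VSTAT}(n)$ may return any number within
$$\max\Bigl\{1/n,\ \sqrt{\bar f(1-\bar f)/n}\Bigr\}$$
of $\bar f$. Such answers are called *valid*. Algorithms may be randomised and may choose their queries adaptively.

We call $(n,q)$ *insufficient* if, for Haar-distributed $A$, there is a randomised rule for giving valid answers under which every algorithm with at most $q$ queries satisfies
$$\mathsf P\Bigl(\operatorname{corr}(v)>3\sqrt{\log d/d}\Bigr)\le 3/d.$$

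**Assumption 2.1.** *The law $\mu$ does not depend on $d$. It has mean zero, variance one and finite moments of all orders. It is not Gaussian, and it has a non-zero absolutely continuous component.*

Let $\mathrm{He}_r$ be the monic Hermite polynomials for the standard Gaussian. The Gaussian is determined by its moments, so there is a smallest $k\ge1$ with
$$\kappa:=\mathsf E\,\mathrm{He}_k(s_1)\ne0.$$
Then $k\ge3$, and all moments of order less than $k$ are Gaussian. We call $k$ the *index* of $\mu$, and keep the notation $k_*=\lfloor k/2\rfloor+1$.

Throughout, $d$ is sufficiently large. In results which use Assumption 2.1, the constants and the threshold for $d$ may depend on $\mu$ and on other parameters declared fixed. In Lemma 4.1, Proposition 4.2 and Theorem 4.6 they are absolute.

## 3 A Query Algorithm

Choose $m\in\{3,4\}$ with the parity of $k$, and put $r=(k-m)/2$. Then $m+r-1=k_*$. The algorithm uses the multilinear form
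$$M(u_1,\dots,u_m)=\sum_{j=1}^d\prod_{i=1}^m\langle u_i,a_j\rangle.$$
We estimate it from a partial trace of a Hermite tensor, as Damian et al. (2024) do for single-index models. Splitting an unbounded statistic into bounded queries is standard (Feldman, 2017).

**Lemma 3.1.** *Suppose Assumption 2.1 holds and $n\ge2$. For unit vectors $u_i$, the value $M(u_1,\dots,u_m)$ can be found to within $Cd^{r/2}\sqrt{\log n/n}$ using $O(\sqrt n)$ queries.*

*Proof.* Let $\mathbf H_k(x)$ be the Hermite tensor. Its entry at $(j_1,\dots,j_k)$ is $\prod_j\mathrm{He}_{\alpha_j}(x_j)$, where $\alpha_j$ counts the occurrences of $j$. It satisfies $\mathbf H_k(As)=A^{\otimes k}\mathbf H_k(s)$. Define
$$\psi(x)=d^{-r/2}\bigl\langle\mathbf H_k(x),\,u_1\otimes\dots\otimes u_m\otimes I^{\otimes r}\bigr\rangle.$$
Only the entries of $\mathbf H_k(s)$ with all indices equal have non-zero mean. Hence $\mathsf E\psi(X)=\kappa d^{-r/2}M(u_1,\dots,u_m)$, which is bounded.

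The variable $\psi(X)$ is a combination of the entries of $\mathbf H_k(s)$ whose squared coefficients sum to one. Entries with different sets of indices are uncorrelated, and at most $k^k$ entries share a set. Thus $\mathsf E\psi(X)^2\le C$.

Write the positive part of $\psi$ as $\sum_{j\ge0}f_j$, where $f_j=\min\{1,(\psi-j)_+\}$, and query $f_j$ for $j<J:=\lceil\sqrt n\rceil$. The omitted terms have total mean at most $C/J$. The second moment bound also gives $\sum_j(j+1)\bar f_j\le C$. By the Cauchy–Schwarz inequality, the total error of the answers is at most
$$J/n+\sum_{j<J}\sqrt{\bar f_j/n}\le C\sqrt{\log n/n}.$$
The negative part is treated in the same way. ∎

Fix $\varepsilon\in(0,1)$, and set $t=\lceil5\log d\rceil$, $\delta=\varepsilon/(18t)$ and $B=6/\delta$. Starting from any unit vector $v$, perform $t$ rounds of the following form.

1. Draw independent standard Gaussian vectors $z_1,\dots,z_{m-2}$.
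2. Use Lemma 3.1, after normalising the $z_i$, to estimate the vector with coordinates $M(e_j,v,z_1,\dots,z_{m-2})$, $j\le d$. Let $y$ be the projection of this estimate onto the ball of radius $B$.
3. With probability $\|y\|^2/B^2$, replace $v$ by $y/\|y\|$ and end the round. Otherwise return to 1. After $d$ rejections, end the round with $v$ unchanged.

The acceptance rule imitates repeated non-demolition measurement in quantum mechanics, which drives a state towards a basis vector (Bauer and Bernard, 2011).

**Theorem 3.2.** *Suppose Assumption 2.1 holds, and fix $\varepsilon\in(0,1)$. There is a constant $C$ such that, with $n=\lceil Cd^{k_*}\log^3d\rceil$, the algorithm runs in polynomial time and achieves $\mathsf E\operatorname{corr}(v)^2\ge1-\varepsilon$ for any valid answers.*

*Proof.* The running time is polynomial because $k$ is fixed. The vector being estimated is $Zv$, where
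$$Z=\sum_j\zeta_ja_ja_j^\top,\qquad \zeta_j=\prod_{i=1}^{m-2}\langle z_i,a_j\rangle.$$
The $\zeta_j$ are independent, with $\mathsf E\zeta_j^2=1$, $\mathsf E\zeta_j^4\le9$ and $\mathsf E|\zeta_j|\le\sqrt{2/\pi}$.

Condition on the history before a trial. Since $\mathsf E\prod_i\|z_i\|^2=d^{m-2}$, the estimate has mean squared error at most a constant times $d^{m+r-1}\log n/n$. This is at most $\delta^2/4$ if $C$ is large. Also $\mathsf E(\|Zv\|-B)_+^2\le9/B^2=\delta^2/4$. Therefore
$$\mathsf E\|y-Zv\|^2\le\delta^2.\tag{1}$$

Let $\mathcal A$ be the union of the lines $\mathbb Ra_j$. For independent copies $Z_1,Z_2,\dots$ of $Z$, define
$$\Phi_i(v)=\bigl(\mathsf E\operatorname{dist}(Z_i\cdots Z_1v,\mathcal A)^2\bigr)^{1/2}.$$
Since $\mathsf E\|Zu\|^2=\|u\|^2$, the function $\Phi_i$ is 1-Lipschitz. It is homogeneous of degree one, and $\Phi_i(v)^2=\mathsf E\Phi_{i-1}(Zv)^2$. From
$$\operatorname{dist}(u,\mathcal A)^2\le\sum_{j\ne j'}|\langle u,a_j\rangle|\,|\langle u,a_{j'}\rangle|$$
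we obtain $\Phi_t(v)^2\le d(2/\pi)^t\le1/d$ for every unit vector $v$.

By (1), the mean of $\Phi_{i-1}(y/\|y\|)^2$, conditional on acceptance in the current trial, is
$$\frac{\mathsf E\Phi_{i-1}(y)^2}{\mathsf E\|y\|^2}\le\frac{(\Phi_i(v)+\delta)^2}{(1-\delta)^2}\le\Phi_i(v)^2+8\delta.$$
Each trial is accepted with probability at least $\delta^2/64$, so $d$ rejections have probability at most $\delta$. Applying these bounds for $i=t,\dots,1$, the final vector satisfies
$$\mathsf E\Phi_0(v)^2\le1/d+9t\delta\le\varepsilon.$$
Finally, $\Phi_0(v)^2=1-\operatorname{corr}(v)^2$. ∎

## 4 Lower Bounds for Query Algorithms

The argument has three steps. Step 1 gives a criterion under which a symmetrised distribution supplies valid answers. Step 2 verifies it for a fixed source law, and Step 3 verifies it for laws which depend on $d$.

Let $\mathcal V$ be either $\mathbb R^d$ or the hyperplane $\{x:\sum_jx_j=0\}$, and let $N=\dim\mathcal V$. Write
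$$s=s^\perp+\rho\theta,\qquad T=(s^\perp,\rho),$$
where $s^\perp\perp\mathcal V$, $\rho\ge0$, and $\theta$ lies on the unit sphere of $\mathcal V$. Let $R$ be Haar distributed on $SO(\mathcal V)$, acting as the identity on $\mathcal V^\perp$. The *surrogate* $P_0$ is the law of $Rs$, with $R$ independent of $s$. Under $P_0$, the variable $T$ keeps its law, while $\theta$ is uniform and independent of $T$.

Let $\mathcal H_\ell$ be the space of spherical harmonics of degree $\ell$ on this sphere, with the $L^2$ norm of the uniform probability measure. Its dimension satisfies $D_\ell\le d^\ell$, and $D_\ell\asymp d^\ell$ for fixed $\ell$. We use four standard facts. For background on spherical harmonics, see Atkinson and Han (2012).

**(F1) Schur orthogonality.** For $Y,Y'\in\mathcal H_\ell$, the function $R\mapsto\langle Y\circ R,Y'\rangle$ has $L^2$ norm $\|Y\|\|Y'\|/\sqrt{D_\ell}$. The spaces $\mathcal M_\ell$ spanned by these functions are mutually orthogonal.

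**(F2) Addition and Laplace formulae.** For an orthonormal basis $(Y_i)$ of $\mathcal H_\ell$,
$$\sum_iY_i(\theta)Y_i(\theta')=D_\ell\,p_\ell(\langle\theta,\theta'\rangle),\qquad p_\ell(t)=\mathsf E\bigl(t+\mathrm i\sqrt{1-t^2}\,\xi\bigr)^\ell,$$
where $\xi$ is a coordinate of a uniform point on $S^{N-2}$. In particular, $|Y|\le d^{\ell/2}$ whenever $\|Y\|=1$.

**(F3) Hypercontractivity.** For $F\in\mathcal M_\ell$ and $p\ge2$,
$$\|F\|_p\le(p-1)^{\ell+\ell^2/(N-2)}\|F\|_2.$$
This follows from the Bakry–Émery criterion and Gross's theorem (Bakry et al., 2014, Chapter 5). Indeed, in the Hilbert–Schmidt metric, $SO(N)$ has Ricci curvature $(N-2)/4$, and $\mathcal M_\ell$ has Laplace eigenvalue $\ell(\ell+N-2)/2$.

**(F4) Harmonic extension.** If $Y\in\mathcal H_\ell$ has norm one, then $h(s)=\rho^\ell Y(\theta)$ defines a homogeneous harmonic polynomial $h(x)=\sum_\alpha h_\alpha x^\alpha$ on $\mathbb R^d$. Since $e^{-\Delta/2}h=h$, we also have $h(x)=\sum_\alpha h_\alpha\prod_j\mathrm{He}_{\alpha_j}(x_j)$. Computing the Gaussian second moment gives
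$$\sum_\alpha\alpha!\,h_\alpha^2=N(N+2)\cdots(N+2\ell-2)\le(2d)^\ell\qquad(\ell\le d/2).$$

We set $Y(\theta)=0$ when $\rho=0$ and $\ell\ge1$. Define the event
$$G=\Bigl\{\max_j|s_j|\le d^{1/8},\ \ \Bigl|\sum_js_j\Bigr|\le d^{5/8},\ \ d/2\le\rho^2\le2d\Bigr\}.$$
Define $\omega_\ell(T)\in\mathcal H_\ell$ and the number $\lambda_\ell$ by
$$\langle Y,\omega_\ell(T)\rangle=\mathsf E[1_GY(\theta)\mid T]\quad(Y\in\mathcal H_\ell),\qquad\lambda_\ell=\frac{\mathsf E\|\omega_\ell(T)\|^2}{D_\ell}.\tag{2}$$
Both $T$ and $G$ are unchanged when the sources are permuted.

### 4.1 Step 1

We begin with a bound which holds for every source law.

**Lemma 4.1.** *Let $L=\lfloor d^{1/4}\rfloor$. Then $\lambda_\ell\le d^{-\min(\ell,L)/10}$ for all $\ell\ge1$.*

*Proof.* Let $s,s'$ be conditionally independent copies given $T$, and put $j=\min(\ell,L)$. The complex number raised to the power $\ell$ in (F2) has modulus at most $\min\{1,|t|+|\xi|\}$. Hence
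$$\lambda_\ell=\mathsf E\bigl[1_G1_{G'}\,p_\ell(\langle\theta,\theta'\rangle)\bigr]\le\mathsf E\bigl[1_G1_{G'}(|\langle\theta,\theta'\rangle|+|\xi|)^j\bigr].$$
Given $T$, the vector $s'$ is exchangeable. We may therefore replace $\langle\theta,\theta'\rangle$ by $\sum_i\theta_i\theta'_{\pi(i)}$, where $\pi$ is an independent uniform permutation.

Fix $s$ and $s'$ satisfying $G$ and $G'$. All coordinates of $\theta$ and $\theta'$ are at most $3d^{-3/8}$ in absolute value. The permuted sum has mean $(\sum_i\theta_i)(\sum_i\theta_i')/d$, whose absolute value is at most $2d^{-3/4}$. A transposition changes the sum by at most $36d^{-3/4}$.

Azuma's inequality, applied while revealing $\pi$ one value at a time, bounds the $L^j$ norm of the sum by $C\sqrt j\,d^{-1/4}$. Also $\|\xi\|_j\le C\sqrt{j/d}$. Thus
$$\lambda_\ell\le(C\sqrt j\,d^{-1/4})^j\le(Cd^{-1/8})^j\le d^{-j/10}.\qquad∎$$

**Proposition 4.2.** *Let $p=\log(qd)\le d^{1/100}$ and $n\le\exp(d^{1/5})$. Suppose that, for some integer $1\le L_0\le L$,*
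$$\mathsf P(G^c)\le\frac1{8n},\qquad\sum_{\ell=1}^{L_0}p^\ell\sqrt{\lambda_\ell}+d^{-L_0/25}\le\frac1{100\sqrt n}.\tag{3}$$
*Then $(n,q)$ is insufficient.*

*Proof.* Fix a query $f$. Put $\bar f(R)=\mathsf E_sf(Rs)$ and $\bar f_0=\int f\,\mathrm dP_0$. We first show that $\bar f_0$ is a valid answer for the mixing matrix $R$, except with probability $2e^{-p}$. Replacing $f$ by $1-f$ if necessary, assume $\bar f_0\le1/2$. Norms of $f$ are taken in $L^2(P_0)$, so $\|f\|^2\le\bar f_0$.

Expand $f(T,\cdot)=\sum_\ell f_\ell(T,\cdot)$ in spherical harmonics, and let $F(R)=\mathsf E_s[1_Gf(Rs)]$. By Jensen's inequality, $f\mapsto F$ is a contraction between the $L^2$ spaces. Hence $F=\sum_\ell F_\ell$ in $L^2$, where
$$F_\ell(R)=\mathsf E_T\bigl\langle f_\ell(T,R\,\cdot),\omega_\ell(T)\bigr\rangle\in\mathcal M_\ell.$$
The term $F_0$ is the mean of $F$. By (F1) and the Minkowski and Cauchy–Schwarz inequalities,
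$$\|F_\ell\|_2\le\sqrt{\lambda_\ell}\,\|f_\ell\|.$$

For $\ell\le L$, fact (F3) gives $\|F_\ell\|_p\le2p^\ell\|F_\ell\|_2$. Lemma 4.1 gives
$$\sum_{L_0<\ell\le L}p^\ell\sqrt{\lambda_\ell}\le\sum_{\ell>L_0}d^{-\ell/25}\le d^{-L_0/25}.$$
By (3), the $L^p$ norm of $\sum_{\ell=1}^LF_\ell$ is at most $\|f\|/(50\sqrt n)$. By Markov's inequality, this sum exceeds $\|f\|/(16\sqrt n)$ in absolute value with probability at most $e^{-p}$.

For the remaining terms, orthogonality and Lemma 4.1 give $\|\sum_{\ell>L}F_\ell\|_2\le d^{-L/20}\|f\|$. This sum exceeds the same threshold with probability at most $256n\,d^{-L/10}\le e^{-p}$.

Since $0\le\bar f(R)-F(R)\le\mathsf P(G^c)$, with probability at least $1-2e^{-p}$ we have
$$|\bar f(R)-\bar f_0|\le\tfrac14\max\Bigl\{1/n,\sqrt{\bar f_0/n}\Bigr\}.$$
If $\bar f_0\le1/n$, this makes $\bar f_0$ valid. Otherwise $\bar f(R)\in[3\bar f_0/4,\,5/8]$, so $\bar f(R)(1-\bar f(R))\ge\bar f_0/16$, and $\bar f_0$ is again valid.

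Now write $A=UR$, where $U$ is Haar distributed on $O(d)$ and independent of $R$. The oracle answers $\int f(Ux)\,P_0(\mathrm dx)$ whenever this is valid, and gives the true mean otherwise.

Condition on $U$ and on the randomness of the algorithm. The run in which all answers come from the surrogate has fixed queries and a fixed output $v$. It coincides with the actual run except with probability $2qe^{-p}=2/d$.

The component of $e_j$ orthogonal to $\mathcal V$ has length at most $d^{-1/2}$. The spherical cap bound therefore gives
$$\mathsf P\bigl(|\langle v,URe_j\rangle|>d^{-1/2}+x\bigr)\le2e^{-Nx^2/2}.$$
Take $x=\frac52\sqrt{\log d/d}$. A union bound over $j$ contributes at most $1/d$, which completes the proof. ∎

### 4.2 Step 2

Suppose that Assumption 2.1 holds, and take $\mathcal V=\{x:\sum_jx_j=0\}$. This choice amounts to revealing $\sum_ja_j$, which may be easier to learn than any column. Put
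$$T_r=d^{-1/2}\sum_j\mathrm{He}_r(s_j),\qquad r\ge1.$$
Since $\rho^2=d+\sqrt d\,T_2-T_1^2$, we can identify $T$ with $(T_1,T_2)$.

For the next two results, fix $\ell\ge3$ and set
$$w=1-\Bigl\lceil\frac{k-\ell}2\Bigr\rceil,\qquad\eta=d^{w/2}.$$
Let $Y\in\mathcal H_\ell$ have norm one and be invariant under permutations of the coordinates. Define $H=(\rho/\sqrt d)^\ell Y(\theta)$. All bounds below are uniform in $Y$.

**Lemma 4.3.** *The variable $H$ is a linear combination, with bounded coefficients, of products $T_{r_1}\cdots T_{r_b}$ with $\sum_ir_i\le\ell$. For all fixed integers $\alpha_1,\alpha_2\ge0$,*
$$\mathsf E\bigl[H\,T_1^{\alpha_1}T_2^{\alpha_2}\bigr]=O(\eta).$$

*Proof.* By (F4) and symmetry, $H$ is a combination of the sums
$$d^{-b/2}\sum_{j_1,\dots,j_b\text{ distinct}}\ \prod_{i=1}^b\mathrm{He}_{r_i}(s_{j_i}),$$
indexed by the partitions $r_1+\dots+r_b=\ell$. Under the Gaussian law these sums are orthogonal, with norms bounded below, and $H$ has bounded norm. Their coefficients are therefore bounded.

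Remove the distinctness condition by inclusion–exclusion. This produces products, over disjoint sets $B\subseteq\{1,\dots,b\}$, of factors
$$d^{-|B|/2}\sum_j\prod_{i\in B}\mathrm{He}_{r_i}(s_j).$$
If $B=\{i\}$, the factor is $T_{r_i}$. If $|B|\ge2$, a Hermite expansion writes it as a bounded combination of $1$ and the $T_r$ with $r\le\sum_{i\in B}r_i$. This proves the first claim.

For Gaussian sources the expectation in the second claim is zero, because $\theta$ is uniform and independent of $T$. It suffices to compare each monomial under $\mu$ and under the Gaussian law. The moment–cumulant formula gives
$$\mathsf E\prod_iT_{r_i}=\sum_\pi\prod_{B\in\pi}d^{(2-|B|)/2}\operatorname{cum}\bigl(\mathrm{He}_{r_i}(s_1):i\in B\bigr),$$
where $\pi$ runs over the set partitions of the factors.

Call a block *heavy* if $\sum_{i\in B}r_i\ge k$, and *light* otherwise. A light block has the same cumulant under both laws, so partitions without a heavy block cancel. A light singleton has cumulant zero. Every other light block has $2-|B|\le0$.

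There are two kinds of heavy block.

- Suppose $B$ contains at least one factor from the monomial of $H$, and these factors have total degree $\ell_B$. The other factors have degree at most two, so $|B|\ge1+(k-\ell_B)/2$. Thus $2-|B|\le1-k/2+\ell_B/2$.
- Suppose $B$ contains no such factor. Then $|B|\ge\max(2,k/2)$, so $2-|B|\le\min(0,2-k/2)$.

We have $\sum_B\ell_B\le\ell$, $1-k/2<0$ and $\ell\ge3$. Consequently, every non-vanishing term with a heavy block satisfies
$$\sum_{B\in\pi}(2-|B|)\le1-\frac{k-\ell}2.$$
The left side is an integer, so it is at most $w$. Each such term is $O(\eta)$ under either law. ∎

To pass from polynomials in $T$ to arbitrary functions, we use the Edgeworth expansion in total variation (Bhattacharya and Ranga Rao, 1976, Theorem 19.5), in the following form.

**(F5)** Let $W$ be $d^{-1/2}$ times a sum of $d$ independent copies of a fixed centred random vector, with all moments finite and non-singular covariance $\Sigma$. Suppose that some finite sum of copies has a non-zero absolutely continuous component. For every $M$, there are polynomials $g_d$ of bounded degree such that the law of $W$ is within $O(d^{-2M})$ in total variation of the signed density $g_d\varphi_\Sigma$. Here $\varphi_\Sigma$ is the $\mathcal N(0,\Sigma)$ density, and the coefficients of $g_d-1$ are $O(d^{-1/2})$.

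Both measures have bounded absolute moments of every fixed order. By the Cauchy–Schwarz inequality, the total variation error is still $O(d^{-M})$ after weighting by any fixed power of $1+\|W\|$.

**Proposition 4.4.** *Under Assumption 2.1, $\lambda_1=\lambda_2=0$. For each fixed $\ell\ge3$,*
$$\lambda_\ell=O\bigl(d^{\,1-\lceil(k+\ell)/2\rceil}\bigr).$$

*Proof.* By exchangeability, $\omega_\ell(T)$ is permutation invariant. A symmetric polynomial of degree at most two is constant on the unit sphere of $\mathcal V$, so $\lambda_1=\lambda_2=0$.

For $\ell\ge3$, the invariant subspace of $\mathcal H_\ell$ has dimension at most the number of partitions of $\ell$. Since $D_\ell\asymp d^\ell$, it suffices to show that $\mathsf E[1_GY(\theta)\mid T]$ has second moment $O(\eta^2)$ for each invariant $Y$ of norm one.

All moments of $\mu$ are finite, so Markov's inequality shows that $\mathsf P(G^c)$ decays faster than any power of $d$. As $|Y|\le d^{\ell/2}$, we may drop $1_G$. Let $y(T)=\mathsf E[Y(\theta)\mid T]$, choosing a version bounded by $d^{\ell/2}$ everywhere.

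Apply (F5) to $W=(T_r-\mathsf ET_r)_{r\le\ell}$ with $M=\ell+k$. The covariance is non-singular because $\mu$ has infinite support. A sum of $\ell$ copies has an absolutely continuous component, since the Jacobian of
$$(x_1,\dots,x_\ell)\mapsto\Bigl(\sum_j\mathrm{He}_r(x_j)\Bigr)_{r\le\ell}$$
is a non-zero multiple of the Vandermonde determinant.

We have $T=(W_1,W_2)$. By Lemma 4.3, $H$ is a polynomial in $W$ of degree at most $\ell$, with coefficients $O(d^{\ell/2})$. Integrating out the last $\ell-2$ coordinates gives
$$\mathsf P(T\in\mathrm dt)=u_d(t)\varphi(t)\,\mathrm dt+O(d^{-M}),$$
$$\mathsf E[H;T\in\mathrm dt]=z_d(t)\varphi(t)\,\mathrm dt+O(d^{\ell/2-M}).\tag{4}$$
Here $\varphi$ is a fixed non-degenerate Gaussian density on $\mathbb R^2$, and the errors are in total variation with any fixed polynomial weight. The polynomials $u_d$ and $z_d$ have bounded degree, and the coefficients of $u_d-1$ are $O(d^{-1/2})$.

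By (4) and Lemma 4.3, the integral of $z_d\varphi$ against each fixed monomial is $O(\eta)$. Since $z_d$ lies in a fixed finite-dimensional space of polynomials, it follows that $\|z_d\|_{L^2(\varphi)}=O(\eta)$.

Let $\mathcal D=\{t:\|t\|\le\log d\}$. On $\mathcal D$ we have $u_d\ge1/2$ and $\rho^2\ge d/2$. Also $\mathsf P(T\notin\mathcal D)=O(d^{-M})$. Integrating $1_{\mathcal D}(\sqrt d/\rho)^\ell y$ against (4) gives
$$\mathsf E[1_{\mathcal D}\,y^2]\le C\eta\Bigl(\int_{\mathcal D}y^2\varphi\Bigr)^{1/2}+O(d^{-k}).$$
Furthermore,
$$\int_{\mathcal D}y^2\varphi\le2\mathsf Ey^2+O(d^{-k}),\qquad\mathsf E[1_{\mathcal D^c}\,y^2]=O(d^{-k}).$$
Since $d^{-k}\le\eta^2$, we obtain $\mathsf Ey^2\le C\eta(\mathsf Ey^2+\eta^2)^{1/2}+C\eta^2$. Hence $\mathsf Ey^2=O(\eta^2)$ and $\lambda_\ell=O(d^{w-\ell})$, as claimed. ∎

**Theorem 4.5.** *Under Assumption 2.1 there is $c>0$ such that, for all sufficiently large $d$, the pair $(n,q)$ is insufficient whenever*
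$$\log(qd)\le d^{1/100}\qquad\text{and}\qquad n\le\frac{c\,d^{\lfloor k/2\rfloor+1}}{\log^8(qd)}.$$

*Proof.* The number $\lceil(k+\ell)/2\rceil-1$ equals $k_*$ when $\ell=3$. It is at least $k_*+(\ell-4)/2$ when $\ell\ge4$. Take $L_0=25k_*$. Since $p\le d^{1/4}$, Proposition 4.4 gives
$$\sum_{\ell=1}^{L_0}p^\ell\sqrt{\lambda_\ell}+d^{-L_0/25}\le Cp^4d^{-k_*/2}.$$
Also $\mathsf P(G^c)$ decays faster than any power of $d$. Thus (3) holds if $c$ is small enough, and Proposition 4.2 applies. ∎

### 4.3 Step 3

The constants in (F5) depend on the source law. We now replace the expansion by a direct Fourier estimate, which loses a constant factor in the exponent but is uniform in $\mu$.

**Theorem 4.6.** *There are absolute constants $c,d_0>0$ with the following property. Let $d\ge d_0$ and $10^4\le K\le d^{1/100}$. Suppose that $\mu$ has a density bounded by $d^{1/20}$, and that its first $K$ moments are those of the standard Gaussian. Then $(n,q)$ is insufficient whenever $\log(qd)\le d^{1/100}$ and $n\le d^{cK}$.*

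*Proof.* Decreasing $K$ by at most three, assume that it is divisible by four. Take $\mathcal V=\mathbb R^d$, so that $T$ is just $\rho=\|s\|$.

Polynomials in $s$ of degree at most $K$ have their Gaussian expectations. In particular, $\mathsf E|s_1|^j\le K^{j/2}$ for $j\le K$. Applying Markov's inequality to $s_j^K$, $(\sum_js_j)^K$ and $(\rho^2-d)^{K/2}$ gives
$$\mathsf P(G^c)\le(d+1)K^{K/2}d^{-K/8}+(CK/\sqrt d)^{K/2}\le d^{-K/10}.\tag{5}$$

Let $1\le\ell\le L_0:=\lfloor K/1000\rfloor$, and let $Y\in\mathcal H_\ell$ have norm one. By (F4), its extension $h$ satisfies $\sum_\alpha|h_\alpha|\le d^{2\ell}$. Define
$$\chi_j(b)=\mathsf E\bigl[s_1^je^{\mathrm ibs_1^2}\bigr],\qquad\Psi(b)=\mathsf E\bigl[h(s)e^{\mathrm ib\rho^2}\bigr]=\sum_\alpha h_\alpha\prod_{j=1}^d\chi_{\alpha_j}(b).$$
For Gaussian sources, $\Psi$ vanishes identically.

*Low frequencies.* Let $|b|\le d^{-1/4}$ and $j\le\ell$. Expand the exponential to degree $K/4-1$. Moment matching shows that $\chi_j(b)$ differs from its Gaussian value by at most $2d^{-K/16}K^{K/2}$. Replacing the $d$ factors one at a time gives
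$$|\Psi(b)|\le2d^{2\ell+1}K^{\ell/2}d^{-K/16}K^{K/2}\le d^{-K/20}.$$

*High frequencies.* Let $|b|>d^{-1/4}$. For some $\vartheta$ we have $|\chi_0(b)|=\mathsf E\cos(bs_1^2-\vartheta)$. Put $\beta=d^{-7/20}/400$.

The set of $x\in[0,4]$ for which $bx-\vartheta$ is within $\beta$ of $2\pi\mathbb Z$ has length at most $6\beta d^{1/4}$. Its preimage under squaring has length at most $2(6\beta d^{1/4})^{1/2}$, and hence $\mu$-measure at most $1/4$. Since $\mathsf P(s_1^2\le4)\ge3/4$, we obtain
$$|\chi_0(b)|\le1-\beta^2/8.$$

The density of $s_1^2$ is at most $d^{1/20}x^{-1/2}$, so its $L^{3/2}$ norm is at most $Cd^{1/20}$. The Hausdorff–Young inequality gives $\int|\chi_0|^3\le Cd^{3/20}$. Each monomial of $h$ omits at least $d-\ell$ coordinates. Therefore
$$\int_{|b|>d^{-1/4}}|\Psi(b)|\,\mathrm db\le Cd^{3\ell+1}(1-\beta^2/8)^{d-\ell-3}\le\exp(-d^{1/4}).$$

*Conclusion.* By Fourier inversion, the signed measure $\mathsf E[h(s);\rho^2\in\mathrm dx]$ has a density bounded by $d^{-K/20}$. The function $y=\mathsf E[1_GY(\theta)\mid\rho]$ vanishes unless $d/2\le\rho^2\le2d$, and $|y|\le d^{\ell/2}$. Using $h(s)=\rho^\ell Y(\theta)$ and (5), we find
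$$\mathsf Ey^2\le d^{\ell/2}\,\mathsf E|y|\le d^{\ell/2}\bigl(2d^{1-K/20}+d^{\ell/2-K/10}\bigr)\le d^{-K/25}.$$
Averaging over an orthonormal basis gives $\lambda_\ell\le d^{-K/25}$. The left side of the second condition in (3) is consequently at most $2d^{-L_0/25}$. Since $L_0\ge K/2000$, both conditions hold for a small absolute constant $c$. ∎

## 5 Examples

**The cube.** If $\mu$ is uniform on $[-\sqrt3,\sqrt3]$, then $k=4$ and $\kappa=-6/5$. By Theorems 3.2 and 4.5, finding an axis of a rotated cube with polynomially many queries requires $n=\tilde\Theta(d^3)$. The polynomial-time rate of about $d^2$ obtained by Auddy and Yuan (2023) is therefore out of reach for SQ algorithms. Dudeja and Hsu (2021) found a similar gap for tensor PCA.

**Narrow bands.** Following Diakonikolas et al. (2017), let $u$ have the law given by the $J$-point Gauss–Hermite rule, with $J\ge2$. Put $s_1=\sqrt{1-\sigma^2}\,u+\sigma z$, where $z$ is an independent standard Gaussian and $0<\sigma<1$. This law has index $2J$ and density at most $1/\sigma$.

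Its entropy is at most $\log J+\frac12\log(2\pi e\sigma^2)$. Its negentropy, meaning its entropy deficit relative to the standard Gaussian, is thus at least $\log(1/(J\sigma))$.

For fixed $J$ and $\sigma$, the exponent is exactly $J+1$, however large the negentropy is. Now take $J=\lfloor d^{1/100}/2\rfloor$ and $\sigma=J^{-2}$. The negentropy of every source tends to infinity, yet Theorem 4.6 forces $n$ or $q$ to be $\exp(d^{\Omega(1)})$.

**Discrete sources.** With one hidden direction, moment matching alone implies an SQ lower bound (Diakonikolas et al., 2023). The corresponding statement for ICA is false.

**Proposition 5.1.** *For every fixed $K\ge12$ there is a finitely supported law with the following properties. Its first $K$ moments are Gaussian, and, for fixed $\varepsilon>0$, polynomially many queries with $n=O(d^3\log^3d)$ achieve $\mathsf E\operatorname{corr}(v)^2\ge1-\varepsilon$.*

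*Proof.* Perturb the nodes of the $(K+1)$-point Gauss–Hermite rule so that their squares are linearly independent over $\mathbb Q$. Solve the Vandermonde system for weights which match the moments of orders $0,\dots,K$. The weights remain positive if the perturbation is small.

Now $\|X\|^2=\sum_js_j^2$ determines how many sources take each value. Thus $T_3$ is a function of $X$ which does not depend on $A$. For unit vectors $u_i$, consider
$$\psi(X)=T_3\,\bigl\langle\mathbf H_3(X),u_1\otimes u_2\otimes u_3\bigr\rangle.$$
This is a polynomial of degree six in $s$, so its first two moments equal their Gaussian values. Its mean is $6d^{-1/2}M(u_1,u_2,u_3)$. Its second moment is bounded, by the Cauchy–Schwarz inequality and Gaussian hypercontractivity.

The conclusion of Lemma 3.1 therefore holds with $m=3$ and $r=1$. The proof of Theorem 3.2 then applies with $m+r-1=3$ in place of $k_*$. ∎

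## 6 Conclusions

For identically distributed sources with finite moments and a non-singular law, the exponent of the SQ complexity of ICA depends only on the order $k$ of the first non-Gaussian moment, and equals $\lfloor k/2\rfloor+1$. Fine structure in a fixed density may create arbitrarily large negentropy, but no choice of contrast function can use it to lower this exponent. These bounds concern the query model, in which errors may be adversarial. The cube shows that methods with direct access to the sample can need less data.

Two questions remain. *What is the exponent for a singular source law?* Proposition 5.1 shows that arithmetic properties of the support can matter. *What is the exponent when the sources have different laws?* The harmonics of degree one and two need no longer vanish in that case, and it may be possible to separate the sources in stages.
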